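\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\BASE}{\mathcal{BASE}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Alg}{\mathbf{D}}
\newcommand{\xor}{\mathit{xor}}
\newcommand{\HB}{\hfill$\Box$}

\title{Finitely Many Rules Replace Search\\ for Tractable Conservative Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider constraint satisfaction problems built from a fixed finite set of finite tables, in which the domain of each variable may be restricted arbitrarily. Apt and Monfroy solve such problems by rules generated from the tables, together with labeling. We ask when rules alone can do the work of search.

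Suppose that the tables satisfy Bulatov's tractability condition. We construct a finite set of valid propagation rules that reduces every domain to exactly the values that occur in solutions. The rules mention only the given tables, domain restrictions and equality, and they may introduce fresh variables. Every fair order of application eventually reaches these domains, and an order computable in polynomial time reaches them in polynomially many steps. In particular, the valid membership rules of all compound constraints follow from finitely many valid rules. If Bulatov's condition fails, then no finite set of valid rules achieves this in polynomially many steps, unless $\mathrm{NP}=\mathrm{coNP}$.

The finite basis result does not extend to rules with existential conclusions. We give two binary tables on six values whose valid rules have no finite basis. This answers a question of Hosemann, Jung, Lutz and Rudolph about tuple-generating dependencies.
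\end{abstract}

\section{Introduction}

\subsection{Background}

Apt and Monfroy \cite{AM01} proposed to reduce constraint programming to rule-based programming. They start from a finite set $\BASE$ of constraints given by tables. A constraint satisfaction problem (CSP) is assembled from these constraints, and each of its variables receives an arbitrary subset of the values as its domain. From each table they generate the valid \emph{membership rules}
\[
x_1\in S_1,\ldots,x_k\in S_k\ \to\ y\neq a ,
\]
and they prove that these rules enforce arc consistency.

One part of the computation is left to search. Arc consistency does not remove all unusable values, so the rules have to be combined with labeling. Apt and Monfroy observe that one can do better by treating a conjunction of constraints, such as a full adder, as a single \emph{compound constraint} and generating its rules. Abdennadher and Rigotti \cite{AR00} generate rules with several constraints in the premise.

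There are infinitely many compound constraints. So it is natural to ask whether rule generation can ever be finished. Does some finite set of valid rules yield every valid domain reduction for every compound constraint? If so, can it do this efficiently?

For rules that only add information about the variables already present, the answer is negative even for the exclusive-or table. Such rules form a Datalog program, and Datalog cannot solve linear equations \cite{FV98}. However, a propagation rule of the {\tt CHR} language \cite{Fru98}, the target language of \cite{AM01}, may have variables in its conclusion that do not occur in its premise. We show that with such \emph{fresh variables} both questions have a positive answer whenever $\BASE$ is on the tractable side of Bulatov's dichotomy.

\subsection{Overview of Our Approach}

CSP's in which the domains can be restricted arbitrarily are called \emph{conservative}. Bulatov \cite{Bul11} found an algebraic condition on $\BASE$ under which they are solvable in polynomial time, and he showed that they are NP-complete otherwise. We call $\BASE$ \emph{tame} if it satisfies this condition. Our main result, Theorem \ref{thm:main}, says the following.
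\begin{quote}
Let $\BASE$ be tame and let $r\ge 2$ bound the arities of its tables. There is a finite set of valid rules over $\BASE$, domain restrictions and equality which, suitably scheduled, removes in $O(n^{r+2})$ steps all values that occur in no solution of a given CSP with $n$ variables.
\end{quote}
The rule set consists of all valid rules of a bounded size, so it can be produced by generating and testing candidates. If $\mathrm{NP}\ne\mathrm{coNP}$, the result is a characterization: finitely many valid rules replace search at polynomial cost exactly when the consistency problem is solvable in polynomial time.

The proof has two parts. First we consider a locally consistent CSP in which some value of a variable $p$ occurs in no solution. We show that for a suitable value $d$ the assumption $p=d$ exposes an inconsistent system of linear equations modulo 2, of a special form. Its unknowns are partial functions of single variables, which we call \emph{bits}.

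Then we refute this system by rules, using fresh variables to hold sums of bits. This is the main difficulty. We cannot introduce Boolean gates, since a tame $\BASE$ cannot define all of them. Moreover, the equations hold only if $p=d$ and only where the bits are defined, whereas the rule that introduces a sum has to be valid for all values. We prove that every polymorphism of $\BASE$ whose result meets these assumptions acts on all the bits by the same linear form, even if its arguments do not meet them. It follows that the required sums are definable from $\BASE$.

\subsection{Organization of the Paper}

Section \ref{sec:rules} defines the rules and Section \ref{sec:example} illustrates them. Section \ref{sec:tame} lists the published results we use and states the main theorem. The first part of its proof occupies Sections \ref{sec:relations} and \ref{sec:equations}, and the second part Section \ref{sec:sums}. They are combined in Section \ref{sec:outcomes}. Section \ref{sec:nobasis} gives the tables whose valid rules have no finite basis. We close with related work and conclusions.

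\section{Computing with Rules}
\label{sec:rules}

Throughout, $\BASE$ is a fixed finite set of relations over a finite set $D$, and $r\ge2$ bounds their arities. Constants in the $O$-notation depend on $\BASE$. For a tuple $s$, a relation $R$ and a set $I$ of variables or coordinates, $s[I]$ and $R[I]$ denote the projections on $I$.

\begin{definition}
\leavevmode
\begin{itemize}
\item An \emph{atom} has one of the forms $C(x_1,\ldots,x_k)$ with $C\in\BASE$, $x\in S$ with $S\subseteq D$, or $x=y$. Variables may be repeated. We write $x\ne a$ for $x\in D-\{a\}$.
\item A \emph{CSP based on} $\BASE$ is a finite set of atoms. A \emph{solution} is an assignment of elements of $D$ to its variables that satisfies all the atoms.
\item The \emph{current domain} of $x$ is the intersection of $D$ and all $S$ such that the atom $x\in S$ is present. The \emph{minimal domain} of $x$ is the set of values that $x$ takes in solutions. \HB
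\end{itemize}
\end{definition}

\begin{definition}
\leavevmode
\begin{itemize}
\item A \emph{rule} is an expression $\mathbf{A}\to\exists\bar y\,\mathbf{B}$, where $\mathbf A$ and $\mathbf B$ are finite sets of atoms and the \emph{fresh} variables $\bar y$ do not occur in $\mathbf A$. It is \emph{valid} if its universal closure is true over $D$.
\item Let $\theta$ map the non-fresh variables of the rule to variables of a CSP $\PP$, with $\mathbf A\theta\subseteq\PP$. To \emph{apply} the rule is to add $\mathbf B\theta$ to $\PP$, with $\bar y$ renamed to new variables. A \emph{computation} is a sequence of applications.
\item A set of valid rules is \emph{complete} if for every CSP some finite computation makes the current domains of all its original variables minimal. \HB
\end{itemize}
\end{definition}

An application of a valid rule does not change the set of solutions, projected on the variables present before. So no value of a minimal domain is ever removed. For an inconsistent CSP a complete set of rules produces empty domains.

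A \emph{compound constraint}, or a \emph{definable} relation, is a relation defined by a formula $\exists\bar y\,\varphi$, where $\varphi$ is a conjunction of atoms. Its membership rules are the rules
\[
\varphi,\ x_1\in S_1,\ldots,x_k\in S_k\ \to\ x\ne a .
\]
The premise of such a rule is itself a CSP. Hence a complete set of rules reproduces the effect of all valid membership rules of all compound constraints.

We shall use definable relations as abbreviations. For each of them fix a defining formula, taking the atom itself for a table, a subset of $D$ or equality. We say that $Q(\bar x)$ has been \emph{derived} if the CSP contains the atoms of this formula, with some variables substituted for the quantified ones. A rule written with definable relations stands for the rule obtained by unfolding their definitions. The quantified variables are renamed apart, and those in the conclusion become fresh. Unfolding preserves validity.

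\begin{definition}
$\RR_k$ is the set of unfoldings of all valid rules that, before unfolding, have at most $k$ variables and use definable relations of arity at most $k$. \HB
\end{definition}

Up to renaming of variables, $\RR_k$ is finite.

\section{An Example}
\label{sec:example}

Let $\BASE$ consist of the table $\xor(a,b,s)$, that is, $a+b=s$ modulo 2. Consider the CSP that adds up $x_1,\ldots,x_n$ twice, in two different orders, obtains the results $t$ and $t'$, and also contains $\xor(t,t',o)$. The minimal domain of $o$ is $\{0\}$. The membership rules of $\xor$ remove nothing.

Now take the valid rules
\begin{align*}
\xor(a,b,s)&\ \to\ \xor(b,a,s),\\
\xor(a,b,s),\ \xor(s,c,t)&\ \to\ \exists w\ \xor(b,c,w),\ \xor(a,w,t),\\
\xor(a,b,s),\ \xor(a,b,s')&\ \to\ s=s',\\
\xor(t,t,o)&\ \to\ o\ne1,
\end{align*}
together with the rules that substitute equals for equals. The first two rules rearrange the first sum until it has the shape of the second. The third then yields $t=t'$, and the fourth reduces the domain of $o$.

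The fresh variable $w$ holds a partial sum that was absent from the original CSP. Fresh variables cannot be avoided here. A finite complete set of rules without them would give a Datalog program for inconsistency of linear equations modulo 2, and there is none \cite{FV98}.

In this example addition is one of the given tables. In general we shall have to construct a substitute for it.

\section{Tame Sets of Constraints}
\label{sec:tame}

A \emph{polymorphism} is an operation $F:D^q\to D$ that, applied coordinatewise, preserves all tables of $\BASE$ and all subsets of $D$. Because of the latter requirement $F$ is \emph{conservative}: its value is always one of its arguments. We rely on three known theorems.

\begin{theorem}[\cite{Gei68,BKKR69}]
\label{thm:galois}
A relation is definable iff it is preserved by all polymorphisms. Definability is decidable, and a defining formula can be computed.
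\end{theorem}

So the least definable relation $\langle Q\rangle$ containing a relation $Q$ consists of the tuples $F(s^1,\ldots,s^q)$, where $F$ is a polymorphism and $s^1,\ldots,s^q\in Q$.

\begin{definition}
$\BASE$ is \emph{tame} if on each two-element subset of $D$ some polymorphism acts as a semilattice operation, as the majority operation, or as $x+y+z$ modulo 2. \HB
\end{definition}

\begin{theorem}[\cite{Bul11}; see {\cite[Theorem 2.1, Proposition 2.2]{Bul16}}]
\label{thm:bulatov}
If $\BASE$ is not tame, then consistency of the CSP's based on it is NP-complete. If it is tame, then there are polymorphisms $f,g,h$ such that each two-element subset of $D$ is of one of the following kinds.
\[
\begin{array}{|l|c|c|c|}\hline
 & f(x,y) & g(x,y,z) & h(x,y,z)\\ \hline\hline
\text{semilattice pair} & \text{a semilattice operation} & f(f(x,y),z) & f(f(x,y),z)\\
\text{majority pair} & x & \text{majority} & x\\
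\text{affine pair} & x & x & x+y+z\\ \hline
\end{array}
\]
\end{theorem}

For a tame $\BASE$ let $\Alg$ be the algebra $(D;f,g,h)$. Subalgebras, congruences and terms will refer to these three operations. Definable relations are subalgebras of powers of $\Alg$. The converse may fail, since there may be other polymorphisms.

A non-empty subalgebra $S$ \emph{absorbs} an algebra $Z$ if some term takes a value in $S$ whenever at most one of its arguments lies outside $S$. We call $Z$ \emph{absorption-free} if only $Z$ absorbs it. Absorption is inherited by homomorphic images and by non-empty intersections with subalgebras. It follows that quotients and products of absorption-free algebras are absorption-free.

A subalgebra of a product is \emph{subdirect} if it projects onto every factor, and \emph{full} if it is the whole product. For a subdirect $Q\le Z\times Z'$, the \emph{link congruence} on $Z$ is the transitive closure of the relation ``have a common $Q$-neighbour''. We call $Q$ \emph{linked} if this congruence has one class.

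\begin{theorem}[Absorption Theorem, {\cite[Theorem 2.3]{BK12}}]
\label{thm:absorption}
Let $Z,Z'$ be finite absorption-free algebras in an idempotent Taylor variety. Then every linked subdirect $Q\le Z\times Z'$ is full.
\end{theorem}

A finite idempotent algebra generates a Taylor variety iff no two-element quotient of a subalgebra has only projections as operations \cite{BJ01}. For $\Alg$ such a quotient is isomorphic to a two-element subalgebra, so the theorem applies.

We can now state our main result.

\begin{theorem}
\label{thm:main}
If $\BASE$ is tame, then the finite set $\RR_{r+7}$, which is computable from $\BASE$, is complete. For a CSP with $n$ variables the minimal domains are reached by a computation with $O(n^{r+2})$ steps, which can be constructed in polynomial time.
\end{theorem}

In Sections \ref{sec:relations}--\ref{sec:sums} we assume that $\BASE$ is tame.

\section{Relations over Strongly Connected Domains}
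\label{sec:relations}

Following Bulatov, we turn $D$ into a directed graph. Write $a\prec b$ if $\{a,b\}$ is a semilattice pair with $f(a,b)=b$. There is an \emph{edge} $a\Rightarrow b$ if $a\prec b$ or $\{a,b\}$ is an affine pair. By Theorem \ref{thm:bulatov},
\begin{equation}
\label{eq:g}
g(b,a,a)=b\ \text{ if } a\Rightarrow b,\qquad
g(b,a,a)=g(a,b,a)=g(a,a,b)=a\ \text{ otherwise.}
\end{equation}
A \emph{sink} of $E\subseteq D$ is a strongly connected component of the graph induced on $E$ from which no edge leads to the rest of $E$.

A strongly connected set $E$ is absorption-free. Indeed, any non-empty proper subset is left by an edge $a\Rightarrow b$. On $\{a,b\}$ each term is the join of some of its arguments or the sum of an odd number of them. So it returns $b$ on some tuple $(a,\ldots,a,b,a,\ldots,a)$.

We need one more property of such sets, which is also shared by certain relations.

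\begin{definition}
A subalgebra $Z$ of a finite power of $\Alg$ is \emph{layered} if it comes with a homomorphism $\tau$ onto a simple absorption-free subalgebra $T$ of $\Alg$, with $|T|\ge2$, that has the following property. We call $\tau(z)$ the \emph{top} of $z$.
\begin{itemize}
\item[($*$)] If the value of a term has top $\theta$, and all its arguments with top $\theta$ are equal to $z$, then the value is $z$.
\end{itemize}
If $T$ is an affine pair, we identify it with $\{0,1\}$ and say that the top is \emph{affine}. \HB
\end{definition}

A strongly connected set with at least two elements is layered: take the quotient by a maximal congruence and use conservativity. In a layered algebra a \emph{transversal}, that is, a set with one element for each top, is by ($*$) a subalgebra isomorphic to $T$. A subdirect product of layered algebras whose tops determine each other is again layered, since ($*$) can be checked coordinatewise.

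\begin{lemma}
\label{lem:layered}
Let $Z$ be layered, let $Z'$ be an absorption-free subalgebra of a finite power of $\Alg$, and let $Q\le Z\times Z'$ be subdirect.
\begin{enumerate}
\item[(i)] $Z$ is absorption-free.
\item[(ii)] If $Q$ is not full, then for $(z,z')\in Q$ the top of $z$ is a function of $z'$.
\item[(iii)] If $Q$ is not full and $Z'$ is layered, then the two tops determine each other.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An absorbing subalgebra $S$ maps onto $T$. So any $z\in Z$ lies in a transversal whose other elements are in $S$. This transversal is absorption-free, hence $z\in S$.

(ii) We first show that a congruence that relates elements $z,\tilde z$ with different tops has one class. It collapses every transversal through $z$ and $\tilde z$, because $T$ is simple. If $|T|\ge3$, it therefore relates $z$ and $\tilde z$ to all elements with a third top, and repeating the argument gives the claim. If $|T|=2$, then $T$, being absorption-free, is an affine pair. For $y$ with the top of $z$, property ($*$) gives $h(y,z,\tilde z)=\tilde z$ and $h(y,\tilde z,\tilde z)=y$, so $y$ is related to $\tilde z$. The elements with the top of $\tilde z$ are treated symmetrically.

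So if some $z'$ has neighbours with different tops, then $Q$ is linked, and it is full by Theorem \ref{thm:absorption}.

(iii) The function in (ii) is a homomorphism from $Z'$ onto $T$. By the claim just proved, its kernel relates only elements with equal tops. So the top map of $Z'$ factors through $T$. As $T$ is simple, the induced map is a bijection.
\end{proof}

All linear equations below are over the two-element field and may have a constant term.

\begin{lemma}
\label{lem:linear}
Let $R\le Z_1\times\cdots\times Z_k$ be a subdirect product of layered algebras whose binary projections are all full. Then $R$ consists of all tuples that satisfy the linear equations that hold in $R$ between the affine tops. Moreover, $R$ is absorption-free.
\end{lemma}

\begin{proof}
We use induction on $k$. The cases $k\le2$ are clear, so let $k\ge3$.

The second claim follows from the first. An absorbing subalgebra $S$ of $R$ has full binary projections, so the first claim applies to it too. The set of vectors of affine tops of $S$ absorbs that of $R$. On such vectors each term is the sum of an odd number of its arguments, so the two sets coincide and $S=R$.

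For the first claim let $R_i$ be the projection of $R$ that omits coordinate $i$. The induction hypothesis applies to it. If $R=Z_i\times R_i$ for some $i$, we are done. Otherwise, by Lemma \ref{lem:layered}(ii), the top at each coordinate $i$ is given by a homomorphism $\pi_i$ defined on $R_i$.

\smallskip\noindent\emph{Step 1. All tops are affine.}
Consider coordinate 1. Choose $s,s'\in R$ with different tops at 1 that agree in as many coordinates as possible. Because of $\pi_1$ they differ at some $j\ne1$. For $i\in\{1,j\}$ let $U_i\le Z_i^2$ be generated by $(s_i,s'_i)$ and the diagonal $\Delta_i$. By Lemma \ref{lem:layered}, $U_1=Z_1^2$, while $U_j$ is $Z_j^2$ or is layered. So both are absorption-free. Let $Q\le U_1\times U_j$ be generated by $((s_1,s_1'),(s_j,s'_j))$ and $\Delta_1\times\Delta_j$. It is subdirect.

Suppose that $Q$ contains $((s_1,s_1'),(s_j,s_j))$. Since $R[1,j]$ is full, there are then a term $t$ and a sequence $\bar w$ of elements of $R$ such that $t(s,\bar w)$ and $t(s',\bar w)$ have the entries $s_1,s_1'$ at 1 and agree at $j$. They also agree wherever $s$ and $s'$ do, contrary to the choice of $s,s'$. So $Q$ is not full, and hence not linked.

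The diagonal $\Delta_1$ lies in one class of the link congruence. This class is a proper subdirect subalgebra of $Z_1^2$, so by Lemma \ref{lem:layered}(ii) it contains only pairs with equal tops. Therefore, for a transversal $T$ of $Z_1$, the diagonal of $T$ is a class of a congruence of $T^2$. Consequently, within $T$, every term $t$ satisfies
\[
t(a,\bar c)=t(b,\bar c)\quad\text{implies}\quad t(a,\bar c\,')=t(b,\bar c\,').
\]
This excludes $a\prec b$, since then $f(a,b)=f(b,b)$ but $f(a,a)\ne f(b,a)$. It excludes a majority pair, since then $g(a,b,b)=g(b,b,b)$ but $g(a,a,b)\ne g(b,a,b)$. So all pairs in $T$ are affine. Suppose $a,b,c\in T$ are distinct. Then $h(a,b,c)$ is one of them, say $c$; the other cases are symmetric. From $h(a,b,c)=h(b,b,c)$ we get $h(a,b,b)=h(b,b,b)$, that is, $a=b$. So $|T|=2$.

\smallskip\noindent\emph{Step 2. Each $\pi_j$ depends only on tops.}
Membership in $R_j$ depends only on tops. So it suffices to compare $w,w'\in R_j$ that have the same tops and differ at one coordinate $l$. Choose $s\in R_j$ that has the other top at $l$ and equals $w$ wherever their tops agree. By ($*$), $h(w,w',s)=s$. Applying $\pi_j$ gives $\pi_j(w)=\pi_j(w')$.

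\smallskip\noindent\emph{Step 3.}
The vectors of tops of $R$ form an affine space $\bar R$ of dimension at least 2. Let $w$ be any tuple whose vector of tops $\bar w$ is in $\bar R$, and let $\alpha,\beta$ be independent directions of $\bar R$. Let $\bar v$ be one of $\bar w+\alpha$, $\bar w+\beta$, $\bar w+\alpha+\beta$. Some tuple of $R$ has the tops $\bar v$ and equals $w$ wherever $\bar v$ agrees with $\bar w$. To see this, pick $j$ with $\bar v_j\ne\bar w_j$, choose the other entries as required, and extend the resulting element of $R_j$ to $R$. By Step 2 the top at $j$ is $\bar v_j$. By ($*$), applying $h$ to the three tuples so obtained yields $w$. Hence $w\in R$.
\end{proof}

Now let $R\le B_1\times\cdots\times B_k$ be a subdirect product of strongly connected sets. Disregard the one-element factors. Call coordinates $i,j$ \emph{coupled} if $i=j$ or $R[i,j]$ is not full. By Lemma \ref{lem:layered}(iii) this means that their tops determine each other. So coupling is an equivalence relation, and $R[K]$ is layered for each class $K$. Viewed as a subdirect product of the algebras $R[K]$, the relation $R$ has full binary projections. Lemma \ref{lem:linear} thus gives the following.

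\begin{corollary}
\label{cor:member}
A tuple $w\in B_1\times\cdots\times B_k$ belongs to $R$ iff
\begin{enumerate}
\item[(a)] $w[K]\in R[K]$ for each class $K$ of coupled coordinates, and
\item[(b)] $w$ satisfies the linear equations that hold in $R$ between the affine tops.
\end{enumerate}
\end{corollary}

In (b) it suffices to check the equations with a minimal non-empty set of unknowns, since they span the others.

The next lemma goes back to Bulatov and Barto; see \cite[Lemma 3.5 and Section 4.1]{Bul16} and \cite{Bar11}. We include a short derivation. Let $R\le E_1\times\cdots\times E_k$ be subdirect, with $E_i\subseteq D$. Let $B_i$ be a sink of $E_i$ and put $B=B_1\times\cdots\times B_k$. Coordinates $i,j$ are in the same \emph{strand} if for all $s\in R$ we have $s_i\in B_i$ iff $s_j\in B_j$.

\begin{lemma}
\label{lem:rect}
\leavevmode
\begin{enumerate}
\item[(i)] If $R$ meets $B$, then $R$ contains each $w\in B$ such that $w[K]\in R[K]$ for all strands $K$.
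\item[(ii)] If $R[i,j]$ meets $B_i\times B_j$ for all $i\neq j$, then $R$ meets $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R^\circ=R\cap B$. For $s\in R$ and $v\in R^\circ$ put $s*v=g(s,v,v)$. By (\ref{eq:g}) its entry at $i$ is $s_i$ if $v_i\Rightarrow s_i$, and $v_i$ otherwise. So $s*v\in R^\circ$. It follows that $R^\circ$ is subdirect in $B$, and Corollary \ref{cor:member} applies to it.

Let $K$ be a class of coordinates coupled in $R^\circ$, and let $s\in R$ have $s_i\in B_i$ for some $i\in K$. Some edge of $B_i$ enters the set of elements with the top of $s_i$ from outside. A pair with different tops is isomorphic to the pair of its tops. Hence there is $v\in R^\circ$ with $v_i\Rightarrow s_i$ and $\tau(v_i)\ne\tau(s_i)$. Then $s*v$ and $v$ have different tops at $i$, and so throughout $K$. Therefore $s[K]=(s*v)[K]\in R^\circ[K]$.

Next let $I$ be the set of unknowns of a minimal equation of $R^\circ$. Let $s\in R$ be such that $I'=\{i\in I\mid s_i\in B_i\}$ is non-empty. For every $v\in R^\circ$ the tuple $s*v$ has the tops of $s$ on $I'$ and equals $v$ on $I-I'$. So the sum of the tops over $I-I'$ is constant on $R^\circ$. By minimality $I'=I$, and $s$ satisfies the equation.

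Thus each such $K$ and $I$ lies within one strand, and $w$ satisfies (a) and (b) for $R^\circ$.

(ii) Take a counterexample with $k$ minimal, so $k\ge3$. For each $j$ some tuple of $R$ lies outside the sinks exactly at $j$. Hence in the projection that omits one coordinate all strands are singletons, and by (i) this projection contains the product of its sinks. Fix $b\in B$. For $j=1,2,3$ we obtain $s^j\in R$ that differs from $b$ only at $j$, with $s^j_j\notin B_j$. By (\ref{eq:g}), $g(s^1,s^2,s^3)=b$, a contradiction.
\end{proof}

\section{Relating Local Consistency to Linear Equations}
\label{sec:equations}

We now determine why a locally consistent CSP can fail to have a solution.

\begin{definition}
Let $k\ge r+1$.
\begin{itemize}
\item A \emph{$k$-system} $Y$ on a finite set $V$ of variables assigns to each non-empty $I\subseteq V$ with $|I|\le k$ a non-empty subalgebra $Y_I\le\Alg^I$, so that $Y_I[I']=Y_{I'}$ for $I'\subseteq I$.
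\item A \emph{solution} of $Y$ is an assignment $s$ with $s[I]\in Y_I$ whenever $|I|\le r$. The \emph{size} of $Y$ is $\sum_{|I|\le r}|Y_I|$.
\item Let $\emptyset\ne W\subseteq V$ and $\emptyset\ne E_x\subseteq Y_x$ for $x\in W$. Suppose that for all $x,y\in W$ and $s\in Y_{xy}$ we have $s_x\in E_x$ iff $s_y\in E_y$. Then the relations $Y_I\cap\prod_{x\in I}E_x$, for $I\subseteq W$, form a \emph{block} of $Y$. \HB
\end{itemize}
\end{definition}

A block is a $k$-system on $W$, and a block of a block of $Y$ is a block of $Y$. Since $k\ge3$, the condition on pairs $x,y$ in the last clause is transitive.

\begin{theorem}
\label{thm:block}
Let $Z$ be an $(r+1)$-system on $W$ without a solution, all of whose smaller blocks have solutions. Then there are surjections $u_x:Z_x\to\{0,1\}$, a family $\EE$ of pairwise incomparable sets $e\subseteq W$ with $3\le|e|\le r$, and constants $c_e$, such that:
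\begin{enumerate}
\item[(i)] $\{a,b\}$ is an affine pair whenever $u_x(a)\ne u_x(b)$;
\item[(ii)] for $|I|\le r$, the relation $Z_I$ consists of the tuples $s\in\prod_{x\in I}Z_x$ that satisfy $\sum_{x\in e}u_x(s_x)=c_e$ for all $e\in\EE$ with $e\subseteq I$;
\item[(iii)] the hypergraph $(W,\EE)$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
We first choose sinks $B_x$ of $Z_x$, one at a time, so that each $Z_{xx'}$ meets $B_x\times B_{x'}$. Suppose this has been done for $x_1,\ldots,x_j$, and let $y$ be the next variable. Consider
\[
\{(a_1,\ldots,a_j)\mid \text{for some } b\in Z_y \text{ and all } i,\ (a_i,b)\in Z_{x_iy}\}.
\]
This relation is subdirect and its binary projections contain those of $Z$. By Lemma \ref{lem:rect}(ii), the set of $b\in Z_y$ that have a neighbour in every $B_{x_i}$ is non-empty. This set is closed under edges of $Z_y$. Indeed, if $(a,b),(a',b')\in Z_{x_iy}$ with $a\in B_{x_i}$ and $b\Rightarrow b'$, then by (\ref{eq:g}) the element $g(a',a,a)$ is a neighbour of $b'$ in $B_{x_i}$. So the set contains a sink, which we take as $B_y$.

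By Lemma \ref{lem:rect}(ii) each $Z_I$ meets the product of its sinks. The strands partition $W$, and each of them, with the sets $B_x$, defines a block. If all these blocks were smaller than $Z$, their solutions would combine to a solution of $Z$ by Lemma \ref{lem:rect}(i). So $B_x=Z_x$ for all $x$, that is, all $Z_x$ are strongly connected. Clearly $|W|\ge2$. No $Z_x$ is a singleton, since otherwise a solution on $W-\{x\}$ would extend to $W$. Fix a top map for each $Z_x$.

Coupling is an equivalence relation on $W$. Suppose some class has two or more elements. Then a set $W_0$ of representatives carries a smaller block, which has a solution $s$. It prescribes a top for every variable. For each class, the values with the prescribed tops define a smaller block. Combine solutions of these blocks to an assignment $s'$.

Let $|I|\le r$. The tuple $s'[I]$ satisfies condition (a) of Corollary \ref{cor:member} for $Z_I$. For (b) it suffices to find a tuple of $Z_I$ with the prescribed tops. Start with the restriction of $s$ to the representatives of the variables in $I$. Extend it within $Z$ by one variable of $I$ at a time, and drop a representative outside $I$ as soon as another member of its class is present. At most $r+1$ variables are present at any moment, and all tops are the prescribed ones. So $s'$ is a solution, a contradiction.

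Hence all binary relations of $Z$ are full, and Lemma \ref{lem:linear} describes each $Z_I$. A variable whose top is not affine is a direct factor of every $Z_I$ in which it occurs, so a solution on the other variables would extend to it. Thus all tops are affine. Let $u_x$ be the top maps, and let $\EE$ consist of the minimal sets $e$, with $|e|\le r$, for which $Z_e$ is not full. This gives (i) and (ii). If (iii) failed, the connected components would carry smaller blocks, whose solutions would combine.
\end{proof}

We need solutions through prescribed values, so we apply this theorem under an assumption. From now on $X$ is an $(r+2)$-system of \emph{definable} relations and $p$ is one of its variables. For $d\in D$ put
\[
X^d_I=\{s[I]\mid s\in X_{I\cup\{p\}},\ s_p=d\}.
\]
If $d\in X_p$, these relations form an $(r+1)$-system $X^d$. Each of its solutions is a solution of $X$ with $p=d$.

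\begin{definition}
\label{def:equation}
A \emph{bit} is a pair $(x,u)$, where $x\ne p$ is a variable and $u$ maps a subset of $D$ onto $\{0,1\}$ in such a way that $\{a,b\}$ is an affine pair whenever $u(a)\ne u(b)$.

Take bits $(x_1,u_1),\ldots,(x_m,u_m)$ on distinct variables, where $3\le m\le r$, and take $c\in\{0,1\}$. Let $E_i$ be the domain of $u_i$, let $e=\{x_1,\ldots,x_m\}$, and let
\[
P=\{y\in E_1\times\cdots\times E_m\mid u_1(y_1)+\cdots+u_m(y_m)=c\}.
\]
Call a tuple \emph{touching} if its entry at $x_i$ is in $E_i$ for at least one $i$. We say that $\sum_i(x_i,u_i)=c$ is a \emph{$(p,d)$-equation} if
\begin{enumerate}
\item[(E1)] the set of touching tuples of $X^d_e$ is $P$, and
\item[(E2)] for each $d'\prec d$ the set of touching tuples of $X^{d'}_e$ is $P$ or is empty. \HB
\end{enumerate}
\end{definition}

We regard the $(p,d)$-equations as a linear system with one unknown for each bit.

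\begin{theorem}
\label{thm:obstruction}
If some value in $X_p$ occurs in no solution of $X$, then for some $d\in X_p$ the system of $(p,d)$-equations is inconsistent.
\end{theorem}

\begin{proof}
Among all $d\in X_p$ and all blocks $Z$ of $X^d$ without a solution, choose a pair for which $Z$ has the least size. Theorem \ref{thm:block} applies to $Z$. Its variables differ from $p$, since their domains are not singletons. By (ii) the equations it provides are inconsistent. They satisfy (E1), because $Z$ is a block.

For (E2) let $d'\prec d$ and $e\in\EE$, and suppose $y\in X^{d'}_e$ is touching. Let $I=\{x\in e\mid y_x\in Z_x\}$. For every $z\in Z_e$ the tuple $f(y,z)$ belongs to $X^d_e$, since $f(d',d)=d$. It is touching, so it belongs to $Z_e$. For $x\in I$ its entry has the same $u_x$-value as $y_x$, because $f$ is conservative and is the first projection on affine pairs. For $x\notin I$ its entry must be $z_x$. Hence
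\[
\sum_{x\in I}u_x(y_x)+\sum_{x\in e-I}u_x(z_x)=c_e\qquad\text{for all } z\in Z_e .
\]
All proper projections of $Z_e$ are full, so $I=e$ and $y\in Z_e$.

This holds for all $e\in\EE$. So if any touching tuple exists for $d'$, then by connectivity the sets $Z_x\cap X^{d'}_x$ are non-empty and define a block $Z'$ of $X^{d'}$. By (ii) we have $Z'_I\subseteq Z_I$ for $|I|\le r$, so $Z'$ has no solution. The choice of $Z$ then gives $Z'_e=Z_e$ for all $e\in\EE$.
\end{proof}

\section{Adding Bits by Means of Rules}
\label{sec:sums}

So far we used only $f,g,h$. To obtain definable relations we have to control \emph{all} polymorphisms.

\subsection{The action of polymorphisms}

Fix a $(p,d)$-equation, with the notation of Definition \ref{def:equation}, and let $R=X_{e\cup\{p\}}$. We call the elements of $R$ \emph{rows} and write them as $(d',y)$, where $d'$ is the value of $p$. Two rows are \emph{adjacent} if they agree at $p$ and at some $x_i$. They are \emph{connected} if a chain of adjacent rows joins them.

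\begin{lemma}
\label{lem:flex}
Let $s=(d',y)$ be a row with $a=y_i\in E_i$. There are maps $\phi_l:E_l\to D$, for $l\in[1..m]$, such that:
\begin{enumerate}
\item[(i)] $\phi_i$ fixes $a$ and each $b\in E_i$ with $u_i(b)\ne u_i(a)$;
\item[(ii)] for each $z\in P$, the tuple $(d',\phi_1(z_1),\ldots,\phi_m(z_m))$ is a row connected to $s$.
\end{enumerate}
Consequently each element of $E_i$ is the entry at $x_i$ of some row connected to $s$.
\end{lemma}

\begin{proof}
We define $\phi=(\phi_1,\ldots,\phi_m)$ by cases.
\begin{itemize}
\item If $d'=d$ or $d'\prec d$, take the identity and use (E1) or (E2).
\item If $d\prec d'$ or $\{d,d'\}$ is a majority pair, take $\phi(z)=g(z,y,y)$ and use $g(d,d',d')=d'$.
\item If $\{d,d'\}$ is an affine pair, fix $z^0\in P$ with $z_i^0=a$, take $\phi(z)=h(z,z^0,y)$ and use $h(d,d,d')=d'$.
\end{itemize}
In each case $(d',\phi(z))$ is a row, and (i) holds because $\{a,b\}$ is an affine pair. Since $m\ge3$, for each $z\in P$ there is $z'\in P$ that has $z'_i=a$ and agrees with $z$ in some other coordinate. The row $(d',\phi(z'))$ is adjacent to both $s$ and $(d',\phi(z))$. The last claim follows by using (i) and (ii) at most twice.
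\end{proof}

\begin{definition}
Let $F$ be a $q$-ary polymorphism and let $u$ be the map of a bit, with domain $E$. A \emph{variant} of a column $y=(y^1,\ldots,y^q)\in D^q$ is obtained by replacing entries that lie in $E$ by arbitrary elements of $E$. We say that $y$ has \emph{type} $J\subseteq[1..q]$, for $F$ and $u$, if $y^j\in E$ for all $j\in J$ and every variant $\tilde y$ satisfies
\[
F(\tilde y)\in E\qquad\text{and}\qquad u(F(\tilde y))=\sum_{j\in J}u(\tilde y^j).
\]
A column has at most one type, and it shares it with all its variants. \HB
\end{definition}

The following lemma is the central step. Its rows $s^j$ need not have $p=d$ and need not be touching.

\begin{lemma}
\label{lem:type}
Let $F$ be a polymorphism and let $s^1,\ldots,s^q$ be rows such that $F(s^1,\ldots,s^q)$ has $p=d$ and is touching. Then there is a set $J$ such that for each $i$ the column of $x_i$ has type $J$ for $F$ and $u_i$. This remains true, with the same $J$, if each $s^j$ is replaced by a row connected to it.
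\end{lemma}

\begin{proof}
Let $C_j$ be the set of rows connected to $s^j$, and let $C_{ji}$ be the set of their entries at $x_i$. By Lemma \ref{lem:flex}, $C_{ji}$ contains $E_i$ or is disjoint from it.

If one argument of $F$ is replaced by an adjacent row, the result keeps its entries at $p$ and at some $x_i$. So by (E1) and induction, $F$ maps all of $C_1\times\cdots\times C_q$ into $\{d\}\times P$. Hence $G_i(y)=u_i(F(y))$ is defined for all $y\in C_{1i}\times\cdots\times C_{qi}$. For any choice of rows from $C_1,\ldots,C_q$, with columns $y_1,\ldots,y_m$, we have
\begin{equation}
\label{eq:sum}
G_1(y_1)+\cdots+G_m(y_m)=c .
\end{equation}

\smallskip\noindent\emph{Claim.} Let $E_i\subseteq C_{ji}$, and let $a,b\in E_i$ have different $u_i$-values. Changing the $j$th argument of $G_i$ from $a$ to $b$ changes $G_i$ by an amount $\delta$ that does not depend on the other arguments. If $\delta=1$, then every $G_l$ depends on its $j$th argument.

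\smallskip
To prove this, apply Lemma \ref{lem:flex} to a row of $C_j$ with entry $a$ at $x_i$. Choose $z\in P$ with $z_i=a$. For each $l$ choose $z'_l\in E_l$ with $u_l(z_l')\ne u_l(z_l)$, taking $z_i'=b$. Fix the rows other than the $j$th. Let $\delta_l$ be the change of $G_l$ when its $j$th argument passes from $\phi_l(z_l)$ to $\phi_l(z_l')$. It depends only on the entries of the other rows at $x_l$.

Replacing two entries $z_l,z_{l'}$ by $z'_l,z'_{l'}$ keeps $z$ in $P$. So (\ref{eq:sum}) gives $\delta_l=\delta_{l'}$, and all $\delta_l$ have a common value $\delta$. If one of the other rows is replaced by an adjacent row, then some $\delta_l$ is unaffected, and hence so is $\delta$. Thus $\delta$ does not depend on the other rows, which proves the Claim.

\smallskip
Using the Claim twice, we see that a change between elements $a,a'\in E_i$ with equal $u_i$-values also has an effect independent of the other arguments. We compute this effect by conservativity. For a column $y$ in the domain of $G_i$ let $N(y)=\{j\mid y^j\in E_i\}$, and let $y\langle a\rangle$ be the variant in which all entries in $N(y)$ are $a$. The value $F(y\langle a\rangle)$ lies in $E_i$ and is one of the arguments, so it is $a$. If one entry $a$ is changed to $a'$, the value lies in $\{a,a'\}$. So the effect is 0.

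Consequently all changes of the $j$th argument between elements with different $u_i$-values have the same effect $\alpha_{ji}$. Put $\alpha_{ji}=0$ if $C_{ji}$ is disjoint from $E_i$. Passing from $y\langle a\rangle$, with $u_i(a)=0$, to $y$ we get
\begin{equation}
\label{eq:form}
G_i(y)=\sum_{j\in N(y)}\alpha_{ji}\,u_i(y^j).
\end{equation}
Applying this to $y\langle a\rangle$ with $u_i(a)=1$ shows that $\sum_{j\in N(y)}\alpha_{ji}=1$ for every $y$. Hence $\alpha_{ji}=1$ implies $C_{ji}=E_i$, since otherwise moving the $j$th entry out of $E_i$ would change this sum.

Finally, if $\alpha_{ji}=1$, then by the Claim each $G_l$ depends on its $j$th argument, so $\alpha_{jl}=1$ by (\ref{eq:form}). Thus $J=\{j\mid\alpha_{ji}=1\}$ does not depend on $i$. By (\ref{eq:form}) every column in the domain of $G_i$ has type $J$.
\end{proof}

\subsection{Defining sums}

Suppose now that the $(p,d)$-equations are inconsistent. Choose a minimal set of them, $e_1,\ldots,e_M$, whose sum is the equation $0=1$. Let $v_1,\ldots,v_N$ be the bits that occur in them. By minimality $M\le N+1$, and the equations are connected through common bits.

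Fix one of these bits, $(x_0,u_0)$, and let $E_0$ be the domain of $u_0$. Call a tuple \emph{active} if it has $p=d$ and its entry at $x_0$ is in $E_0$. Our aim is to derive that there are no active tuples.

\begin{definition}
A relation $Q$ whose variables include $p,x_0,z$ \emph{ties} the bit $(z,u)$ if the following holds. Whenever a polymorphism $F$ maps tuples $s^1,\ldots,s^q\in Q$ to an active tuple, the column of $x_0$ has a type for $F$ and $u_0$, and the column of $z$ has the same type for $F$ and $u$. \HB
\end{definition}

This property is retained when $Q$ is conjoined with other relations. Taking the identity for $F$ shows that a tied bit is defined on every active tuple of $Q$.

\begin{lemma}
\label{lem:tie}
Each bit $(x,u)$ among $v_1,\ldots,v_N$ is tied by $X_{\{p,x_0,x\}}$.
\end{lemma}

\begin{proof}
For $(x_0,u_0)$, extend the given tuples to rows of an equation that contains this bit and apply Lemma \ref{lem:type}.

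Suppose the claim holds for $(x,u)$, and let $(x',u')$ occur in a common equation with it. Take tuples of $X_{\{p,x_0,x'\}}$ that $F$ maps to an active tuple. Since $r+2\ge4$, we can extend them to $X_{\{p,x_0,x,x'\}}$. The columns of $x_0$ and $x$ then have a common type $J$. In particular $F$ maps the column of $x$ into the domain of $u$. Now restrict the tuples to $\{p,x,x'\}$ and extend them to rows of the common equation. By Lemma \ref{lem:type} the column of $x'$ has type $J$. The claim follows by connectivity.
\end{proof}

\begin{lemma}
\label{lem:sum}
Let $Q$ be a definable relation on $\{p,x_0,z_1,z_2\}$ with $Q[p,x_0]\subseteq X_{px_0}$ that ties the bits $(z_1,u_1)$ and $(z_2,u_2)$. There is a definable relation $Q'$, with one more variable $w$, such that:
\begin{enumerate}
\item[(i)] the rule $Q\to\exists w\,Q'$ is valid;
\item[(ii)] each active tuple of $Q'$ satisfies $u_0(w)=u_1(z_1)+u_2(z_2)$, all three values being defined;
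\item[(iii)] $Q'[p,x_0,w]$ ties $(w,u_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend each tuple of $Q$ by a value for $w$ as follows. If $u_0(x_0)$, $u_1(z_1)$ and $u_2(z_2)$ are all defined, choose $w\in E_0$ with $u_0(w)=u_1(z_1)+u_2(z_2)$. Otherwise give $w$ the value of $x_0$. Call the resulting relation $Q^+$ and put $Q'=\langle Q^+\rangle$. Then (i) holds.

An active tuple of $Q'$ is the value of a polymorphism $F$ on tuples of $Q^+$. The columns of $x_0,z_1,z_2$ have a common type $J$. The column of $w$ is a variant of the column of $x_0$, so it also has type $J$. In the tuples indexed by $J$ all the bits are defined, so these tuples satisfy the equation in (ii). Summing over $J$ proves (ii).

For (iii) let $R$ be the set of rows of an equation that contains $(x_0,u_0)$. Let $\Omega$ consist of the triples $(d',a,b)$ such that two connected rows with $p=d'$ have the entries $a$ and $b$ at $x_0$. Connectedness is the join of the equivalence relations ``agree at $p$ and at $x_i$''. These are preserved by all polymorphisms, hence so are their join and $\Omega$. By Lemma \ref{lem:flex}, $Q^+[p,x_0,w]\subseteq\Omega$, and therefore $Q'[p,x_0,w]\subseteq\Omega$. By the last sentence of Lemma \ref{lem:type}, $\Omega$ ties $(w,u_0)$.
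\end{proof}

Part (iii) allows us to use the new bit in further sums. This is why rules of bounded size suffice.

\begin{theorem}
\label{thm:refute}
Suppose that all relations of $X$ have been derived. Then $O(MN)$ applications of rules from $\RR_{r+7}$ derive a relation on $p,x_0$ that has no active tuple.
\end{theorem}

\begin{proof}
Call a linear equation between bits \emph{derived} if we have derived a relation on $p$, $x_0$ and its variables in which every active tuple has these bits defined and satisfies the equation. Conjunctions and projections of definable relations are definable. So we have the following three operations, each taking a bounded number of rule applications.
\begin{itemize}
\item We can derive $e_j$. Conjoin its set of rows with the relation that ties one of its bits by Lemma \ref{lem:tie}. An active tuple is then touching, and (E1) applies.
\item Given two bits tied by derived relations, we can introduce a new tied bit and derive that it is their sum. Conjoin the two relations and $X_{px_0}$, and use Lemma \ref{lem:sum}.
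\item We can derive the sum of up to three derived equations that together mention at most $r+5$ bits, by conjunction and projection.
\end{itemize}

Introduce a bit $o$ for the sum of $v_1$ with itself. For $j\in[0..M]$ let $L_j$ be the set of bits that remain in the sum $e_1+\cdots+e_j$. Thus $L_0=L_M=\emptyset$. Put $\sigma^j_0=o$. For $i\in[1..N]$ let $\sigma^j_i$ be $\sigma^j_{i-1}$ itself if $v_i\notin L_j$, and a new bit for $\sigma^j_{i-1}+v_i$ otherwise.

For each $j\ge1$ we derive, by induction on $i$, the equation
\[
\sigma^j_i+\sigma^{j-1}_i+\sum_{l\le i,\ v_l\text{ in }e_j}v_l=0 .
\]
For $i=0$ it is trivial. The bit $v_i$ occurs in $e_j$ iff it belongs to exactly one of $L_j$ and $L_{j-1}$. So the equation for $i$ is the sum of the equation for $i-1$ and at most two equations that define new bits. At most $r+5$ bits are involved.

Adding $e_j$ to the equation for $i=N$ gives $\sigma^j_N+\sigma_N^{j-1}=c_j$, where $c_j$ is the constant of $e_j$. Adding these equations one at a time gives $\sigma_N^M+\sigma_N^0=c_1+\cdots+c_M$. Both bits on the left are $o$, so we have derived $0=1$.
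\end{proof}

\section{Outcomes of Computations}
\label{sec:outcomes}

We now combine the two parts.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:galois}, $\RR_{r+7}$ is computable. Let $\PP$ be a CSP with $n$ variables. For each non-empty set $I$ of at most $r+2$ of these variables we keep a derived relation $X_I$. Initially it is $D^I$. We repeat the following actions, giving priority to the first, until neither is possible.
\begin{enumerate}
\item If an atom of $\PP$ on the variables $I$ is violated by a tuple of $X_I$, remove the violating tuples. If $I'\subset I$ and $X_I[I']\ne X_{I'}$, restrict one of these two relations by the other so that it shrinks. Each such change is one rule application.
\item If the $(p,d)$-equations are inconsistent for some $p$ and $d$, use Theorem \ref{thm:refute} and intersect $X_{px_0}$ with the relation obtained. By (E1), $X_{px_0}$ had an active tuple, so it shrinks.
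\end{enumerate}

When the first action is not possible, either all $X_I$ are empty or they form an $(r+2)$-system of definable relations, whose solutions are solutions of $\PP$. At the end, by Theorem \ref{thm:obstruction}, every value in every $X_p$ occurs in a solution of $\PP$. The atom $p\in X_p$ has been derived, and valid rules remove no value that occurs in a solution. So the current domains are minimal.

The first action is performed $O(n^{r+2})$ times and the second $O(n^2)$ times. There are $O(n)$ bits on the original variables, so each action of the second kind takes $O(n^2)$ steps. As $r\ge2$, the total is $O(n^{r+2})$. The $(p,d)$-equations can be listed in polynomial time, and Gaussian elimination finds a minimal set with sum $0=1$ if there is one. All relations used have bounded arity, so the rules to be applied can be looked up in a fixed finite table.
\end{proof}

The schedule matters only for the number of steps. Call a possibly infinite computation \emph{fair} if every application of a rule that becomes possible is eventually performed.

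\begin{corollary}
\label{cor:fair}
Let $\BASE$ be tame.
\begin{enumerate}
\item[(i)] In every fair computation by $\RR_{r+7}$ the current domains of the original variables eventually become minimal.
\item[(ii)] Every valid membership rule of every compound constraint is a logical consequence of $\RR_{r+7}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\PP_\infty$ be the union of the CSP's of the fair computation. Each CSP of the computation from Theorem \ref{thm:main} maps into $\PP_\infty$ by a substitution that fixes the original variables. This follows by induction: the image of a premise is present at some finite stage, so by fairness an image of the conclusion appears later. Hence each final atom $p\in X_p$ belongs to $\PP_\infty$.

(ii) Apply Theorem \ref{thm:main} to the premise of the membership rule, and conclude with a rule $x\in S\to x\ne a$. Each rule application is a logically sound inference.
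\end{proof}

To obtain a solution, fix one variable to any remaining value and run the rules again. No choice ever has to be undone.

Tameness is also necessary for a polynomial bound, under a standard assumption.

\begin{corollary}
Assume $\mathrm{NP}\ne\mathrm{coNP}$. For every $\BASE$ the following are equivalent.
\begin{enumerate}
\item[(i)] Consistency of the CSP's based on $\BASE$ is decidable in polynomial time.
\item[(ii)] Some finite set of valid rules reaches the minimal domains of each CSP based on $\BASE$ in polynomially many steps.
\item[(iii)] $\BASE$ is tame.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, (iii) implies (i) and (ii). If (iii) fails, consistency is NP-complete by Theorem \ref{thm:bulatov}. Then (i) gives $\mathrm{P}=\mathrm{NP}$. Under (ii), a short computation that produces an empty domain certifies inconsistency. In both cases $\mathrm{NP}=\mathrm{coNP}$.
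\end{proof}

\section{Arbitrary Valid Rules}
\label{sec:nobasis}

One might hope to extend Corollary \ref{cor:fair}(ii) from membership rules to all valid rules. This is not possible.

\begin{theorem}
\label{thm:nobasis}
There is a tame $\BASE$, consisting of two binary tables on six values, such that no finite set of valid rules implies all valid rules.
\end{theorem}

\begin{proof}
Let $D$ consist of three copies of $\{0,1\}$, called the sorts $\mathsf X,\mathsf Z,\mathsf Y$, and let
\[
L=\{(a_{\mathsf X},b_{\mathsf Z})\mid a\le b\},\qquad U=\{(a_{\mathsf Z},b_{\mathsf Y})\mid a\le b\}.
\]
Order $D$ linearly so that $0<1$ in each sort. The maximum operation is then a polymorphism, so $\{L,U\}$ is tame. For $k\ge1$ consider the rule $\rho_k$:
\[
\bigwedge_{i=1}^{k+1}\bigl(L(x_i,z_i)\wedge U(z_i,y)\bigr)\ \to\ \exists z\ \Bigl(U(z,y)\wedge\bigwedge_{i=1}^{k+1}L(x_i,z)\Bigr).
\]
It is valid, since we can take for $z$ the largest $z_i$. We construct a structure $\mathcal M$ that satisfies all valid rules with at most $k$ variables and violates $\rho_k$.

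The elements of $\mathcal M$ are the following functions from $[0..k+1]$ to a single sort: the constant functions, those of sort $\mathsf X$ with at most one 1, those of sort $\mathsf Z$ with at most $k$ ones, and all those of sort $\mathsf Y$. An atom holds if it holds at every point.

Take a valid rule with at most $k$ variables and an assignment in $\mathcal M$ that satisfies its premise. Eliminate by substitution the equalities that involve a fresh variable. By validity, at each point the fresh variables have witnesses in $D$. A fresh variable that occurs only in domain atoms can be given a constant function. Every other fresh variable has a determined sort.

Give each fresh variable of sort $\mathsf X$ the least constant allowed by its domain atoms, and each one of sort $\mathsf Y$ the greatest. Give each fresh $z$ of sort $\mathsf Z$ the pointwise maximum of its least allowed constant and of the $x$ such that $L(x,z)$ is in the conclusion. This function is constant or has at most $k$ ones, so it is in $\mathcal M$.

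The atoms $L(x,z)$ with $z$ fresh hold by construction. At each point the values of sorts $\mathsf X$ and $\mathsf Z$ are at most the witnesses, and those of sort $\mathsf Y$ are at least the witnesses. So the other $L$-atoms and the $U$-atoms hold. The value of a fresh $z$ at a point is its least allowed constant or its witness, so its domain atoms hold too. Atoms without fresh variables hold pointwise by validity.

Now let $x_i$ and $z_i$ have their only 1 at the point $i$, and let $y$ have its only 0 at the point 0. The premise of $\rho_k$ holds. A witness $z$ would be 0 at the point 0 and 1 at the other $k+1$ points, and $\mathcal M$ has no such element.
\end{proof}

The rules $\rho_k$ use only $L$ and $U$. So the structure $(D;L,U)$ has no finite basis of tuple-generating dependencies. Whether such a finite structure exists was left open in \cite{HJLR25}.

\section{Related Work}

\subsection{Generation of Rules}

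The setting, the membership rules and the use of compound constraints come from Apt and Monfroy \cite{AM01}. Rules that combine several constraints were generated by Abdennadher and Rigotti \cite{AR00}. Theorem \ref{thm:main} shows that for tame tables such generation can stop at a known size, provided that fresh variables are admitted.

In database theory our rules are called embedded dependencies, and our computations are the chase \cite{BV84}. Hosemann, Jung, Lutz and Rudolph \cite{HJLR25} study finite bases for the dependencies valid in a finite structure. They show that finite bases exist for guarded dependencies, and need not exist for full, frontier-guarded and frontier-one dependencies. For linear relations, a complete equational calculus was given by Bonchi, Soboci\'nski and Zanasi \cite{BSZ17}. There, as in Section \ref{sec:example}, addition is a primitive.

\subsection{Local Consistency and Conservative CSP's}

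The use of Datalog for CSP's was introduced by Feder and Vardi \cite{FV98}, and Barto and Kozik \cite{BK14} determined when it suffices. This settles when rules without fresh variables can detect inconsistency. For tame binary tables local consistency is enough by a theorem of Kazda \cite{Kaz11}. This agrees with Theorem \ref{thm:block}, where no equations can occur for $r=2$.

Sections \ref{sec:relations} and \ref{sec:equations} owe much to the proofs of the conservative dichotomy by Bulatov \cite{Bul11,Bul16} and Barto \cite{Bar11}. The graph, the sinks (there called as-components), their consistent choice and the splitting into strands are taken from this work. Step 1 of Lemma \ref{lem:linear} uses the idea of separating coordinates by polynomials from \cite{Bul17}.

It is known that local reasoning together with linear algebra modulo 2 decides these CSP's. Bodirsky and Moorhead \cite{BM25} showed this in the presence of a conservative Maltsev polymorphism, using Datalog extended by an operator for linear equations. Zhuk \cite[Theorem 1.5]{Zhu26} showed it for all tame languages, using a singleton version of arc consistency combined with an affine relaxation. In both results the linear algebra is done outside the constraint language. Our contribution is to carry it out inside the language, by valid rules. This rests on the special form of the equations in Theorem \ref{thm:obstruction} and on Section \ref{sec:sums}.

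\subsection{Extension Variables}

Naming intermediate results by new variables goes back to Tseitin \cite{Tse68}, and the bookkeeping of partial sums in Theorem \ref{thm:refute} is a standard use of this idea. Gaysin \cite{Gay25} obtained short extended Frege refutations for CSP's with a Maltsev polymorphism. Such proof systems may name arbitrary Boolean functions. In our computations every intermediate state is again a CSP based on $\BASE$.

\section{Conclusions}

We asked whether finitely many generated rules can take over the work of search in the framework of Apt and Monfroy. For tame tables they can, in polynomially many steps, once rules may introduce variables and use equality. For the remaining tables a polynomial bound is impossible unless $\mathrm{NP}=\mathrm{coNP}$.

The set $\RR_{r+7}$ is very large, and we do not propose it as a practical solver. The proof uses only two kinds of its rules: those that conjoin and project, and the sum rules of Lemma \ref{lem:sum}. A rule generator could concentrate on these.

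Two questions remain open. The first is whether tables that are not tame always have a finite complete set of rules when computations may be arbitrarily long. The second is whether Theorem \ref{thm:main} holds for all tractable languages when arbitrary domain restrictions are not available. The proof of Lemma \ref{lem:type} depends on conservativity, so this would need a different argument.

\begin{thebibliography}{99}

\bibitem{AR00} S. Abdennadher and C. Rigotti. Automatic generation of propagation rules for finite domains. In \emph{Proc. CP}, 2000.

\bibitem{AM01} K. R. Apt and E. Monfroy. Constraint programming viewed as rule-based programming. \emph{Theory and Practice of Logic Programming} 1(6), 2001.

\bibitem{Bar11} L. Barto. The dichotomy for conservative constraint satisfaction problems revisited. In \emph{Proc. LICS}, 2011.

\bibitem{BK12} L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science} 8(1), 2012.

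\bibitem{BK14} L. Barto and M. Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{Journal of the ACM} 61(1), 2014.

\bibitem{BV84} C. Beeri and M. Y. Vardi. A proof procedure for data dependencies. \emph{Journal of the ACM} 31(4), 1984.

\bibitem{BM25} M. Bodirsky and A. Moorhead. Conservative Maltsev constraint satisfaction problems. arXiv:2505.11395, 2025.

\bibitem{BKKR69} V. G. Bodnarchuk, L. A. Kaluzhnin, V. N. Kotov and B. A. Romov. Galois theory for Post algebras I, II. \emph{Cybernetics} 5, 1969.

\bibitem{BSZ17} F. Bonchi, P. Soboci\'nski and F. Zanasi. Interacting Hopf algebras. \emph{Journal of Pure and Applied Algebra} 221(1), 2017.

\bibitem{Bul11} A. A. Bulatov. Complexity of conservative constraint satisfaction problems. \emph{ACM Transactions on Computational Logic} 12(4), 2011.

\bibitem{Bul16} A. A. Bulatov. Conservative constraint satisfaction re-revisited. \emph{Journal of Computer and System Sciences} 82(2), 2016. Numbering as in arXiv:1408.3690.

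\bibitem{Bul17} A. A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS}, 2017.

\bibitem{BJ01} A. A. Bulatov and P. Jeavons. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden, 2001.

\bibitem{FV98} T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM Journal on Computing} 28(1), 1998.

\bibitem{Fru98} T. Fr\"uhwirth. Theory and practice of constraint handling rules. \emph{Journal of Logic Programming} 37, 1998.

\bibitem{Gay25} A. Gaysin. Proof complexity of Mal'tsev CSP. arXiv:2508.00396, 2025.

\bibitem{Gei68} D. Geiger. Closed systems of functions and predicates. \emph{Pacific Journal of Mathematics} 27, 1968.

\bibitem{HJLR25} S. Hosemann, J. C. Jung, C. Lutz and S. Rudolph. Fitting ontologies and constraints to relational structures. arXiv:2508.13176, 2025.

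\bibitem{Kaz11} A. Kazda. CSP for binary conservative relational structures. arXiv:1112.1099, 2011.

\bibitem{Tse68} G. S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\bibitem{Zhu26} D. Zhuk. Universal algorithms for the constraint satisfaction problem. arXiv:2612.39321, 2026.

\end{thebibliography}

\end{document}
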